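# How Far Non-Preemptive Scheduling Can Reduce the Variance Curve of the M/G/1 Output Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $v(t)$ be the variance of the number of departures during $[0,t]$ from an initially empty M/G/1 queue. We ask how small $v(t)$ can be when the server may use job sizes, but may neither preempt nor idle while jobs wait.

For the critically loaded M/M/1 queue with unit rates, service in order of arrival gives $v(t)\sim 2(1-2/\pi)t$. We prove that the least possible variance is asymptotic to $C\,t^{5/6}(\log t)^{4/3}$, with an explicit constant $C\approx0.0516$. The lower bound holds even for policies that know the future, and a single online policy attains it. We obtain the corresponding exponents and constant for every service distribution with an exponential moment and $G(x)\sim\kappa x^\alpha$ at the origin. Without the condition at the origin, we find the least asymptotic variance rate.

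For stable queues with a finite third moment, we determine exactly which expansions $v(t)=\lambda t+b\sqrt t+o(\sqrt t)$ online policies can produce. It follows that a linear asymptote conjectured by Hautphenne, Kerner, Nazarathy and Taylor can fail when the policy uses job sizes.

## 1 Introduction

The output of one service station is often the input of another, so its variability matters to the rest of the system. A basic measure of this variability is the variance curve $v(t)=\operatorname{Var}D(t)$, where $D(t)$ counts departures during $[0,t]$.

Consider an M/G/1 queue with arrival rate $\lambda$ and job size distribution $G$ on $(0,\infty)$. Write $g_k$ for the moments of $G$, and put $\mu=1/g_1$, $\rho=\lambda/\mu$ and $c^2=g_2/g_1^2-1$. Under first-come first-served (FCFS) service with $\rho=1$, and with a finite moment of order above two,
$$v(t)\sim\lambda(1+c^2)(1-2/\pi)\,t.\tag{1}$$
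This is due to Al Hanbali, Mandjes, Nazarathy and Whitt [1] and, under this moment condition, to Nazarathy and Palmowski [9]. It is an instance of the BRAVO effect (Balancing Reduces Asymptotic Variance of Outputs), found for finite buffers in [10] and for many servers in [4].

Hautphenne, Kerner, Nazarathy and Taylor [8] studied the next term of the variance curve. Their Conjecture 1 asserts that if $g_3<\infty$ and $\rho\ne1$, then under any work-conserving non-preemptive policy
$$v(t)=\bar v\,t+\bar b+o(1),\qquad \bar v=\begin{cases}\lambda,&\rho<1,\\ \mu c^2,&\rho>1.\end{cases}\tag{2}$$

A policy in this class that ignores the sizes of waiting jobs has the same output law as FCFS. We determine how far (1) and (2) can be improved by policies that use those sizes.

Throughout, the queue starts empty. A *policy* is any measurable rule that selects a waiting job whenever the server is free, and serves it to completion. It may depend on the whole future. A policy is *online* if it uses only the arrival times and sizes of jobs that have already arrived, together with independent randomization. Our results are the following.

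**Critically loaded queues.** Take $\lambda=\mu=1$. For M/M/1,
$$\inf_{\text{policies}}v(t)\ \sim\ \frac{2^{2/3}}{3^{4/3}\sqrt\pi\,\Gamma(11/3)}\;t^{5/6}(\log t)^{4/3},\tag{3}$$
and one online policy, not depending on $t$, attains this asymptote. Proposition 5, our main result, gives the exact asymptote whenever $G$ has an exponential moment and $G(x)\sim\kappa x^\alpha$ as $x\downarrow0$. Its order is $t^{1-\nu}(\log t)^{3/2-\nu}$, where $\nu=1/(2\alpha+4)$. For every non-degenerate $G$ with an exponential moment, Proposition 2 gives the least asymptotic variance rate. This rate is zero exactly when the support of $G$ reaches the origin.

**Stable queues.** If $g_3<\infty$, some online policy has $v(t)=\lambda t+b\sqrt t+o(\sqrt t)$ if and only if $|b|\le d\sqrt{2\lambda/\pi}$. Here $d$ is the difference between the mean queue lengths under longest job first and shortest job first.

**Overloaded queues.** For non-degenerate $G$ with an exponential moment, some online policy has $v(t)=O(\log^2t)$.

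The last two results disprove (2) as worded. They do not bear on its restriction to size-blind policies.

We borrow several ideas. That a heavily loaded server can quickly redistribute its workload among classes is a standard principle; see for example [12]. Counting jobs by integrating truncated workloads against $x^{-2}dx$ is used for shortest remaining processing time queues by Banerjee, Budhiraja and Puha [2]. Formentin and Swart [5] relate a near-critical priority queue to the Brownian concave majorant. We rely on the Poisson description of concave majorants from [7, 11, 6], and on conservation laws of the kind in [3].

Section 2 treats critical load, Section 3 treats $\rho\neq1$, and Section 4 concludes.

## 2 The Critically Loaded M/G/1 Queue

Let $A(t)$ count arrivals and put $\hat A(t)=A(t)-\lambda t$. Let $Q(t)=A(t)-D(t)$, and let $W(t)$ be the workload, which is the same under all policies. In this section $\lambda=\mu=1$ and the following holds.

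**Assumption 1.** $G$ is non-degenerate, and $\int e^{sx}\,dG(x)<\infty$ for some $s>0$.

We write $\ell=\log t$ and take $t$ large. Constants $C$, and those in $O(\cdot)$, may depend on $G$ and on fixed parameters. They do not depend on $t$ or on the sample path.

### 2.1 Some estimates for tracking policies

Represent each job size as $G^{-1}(U)$ with a uniform mark $U$. A *band* consists of the jobs whose marks lie in a given interval. Let $n(I,S)$ and $w(I,S)$ be the number and total size of the jobs in band $S$ arriving in the time interval $I$.

**Lemma 1.** *For any fixed arrival rate, there are events $E_t$ with $\mathbb P(E_t)\ge1-t^{-8}$ on which, for all intervals $I\subset[0,t]$ and all bands,*
$$|n-\mathbb En|\le C\big(\sqrt{\ell\,\mathbb En}+\ell\big),\qquad |w-\mathbb Ew|\le C\big(\sqrt{\ell|I|}+\ell\big).$$

**Proof.** There are polynomially many rectangles $I\times S$ with corners on a grid of mesh $t^{-2}$. For these, use Bernstein's inequality and a union bound. Any other rectangle lies between two grid rectangles whose means differ by $O(1)$; for $w$ this follows from Cauchy–Schwarz. Both $n$ and $w$ are monotone in the rectangle. ∎

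By Cauchy–Schwarz, the complement of $E_t$ contributes $o(1)$ to the second moments below. On $E_t$, the lemma gives the following facts up to time $t$.

* **(F1)** All sizes are $O(\ell)$. Over an interval of length $a$, both $\hat A$ and $W$ change by $O(\sqrt{a\ell}+\ell)$.
* **(F2)** Suppose a collection of jobs lies in a fixed band of load $\rho'<1$ and has unfinished work $V$ at time $u$. If the server spends all but $O(\ell)$ of $[u,s]$ on it, then $s-u=O(V+\ell)$. Indeed, $s-u\le V+\frac{1+\rho'}2(s-u)+O(\ell)$.
* **(F3)** If a fixed band is served internally in FCFS order, its unfinished work equals its number of jobs present times its mean size, up to $O(t^{1/3})$. Indeed, its waiting jobs are its arrivals in some interval. This interval has length $O(\sqrt{t\ell})$ because $W=O(\sqrt{t\ell})$.

A *tracking policy* has a target curve $r(\cdot)$ and divides jobs into *small*, *medium* and *large* ones. Medium jobs have non-preemptive priority. When the server must choose between a small and a large job at time $s$, it takes a small one if $D(s)<r(s)$ and a large one otherwise. Medium jobs and large jobs are each served FCFS. We write $R(s)$ for the number of small jobs present.

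The medium jobs will always lie in a fixed band of load less than one. Applying (F2) to a period during which they are continuously present gives:

* **(F4)** The number and work of the medium jobs present are $O(\ell)$.

### 2.2 Critical queue: The least asymptotic variance rate

Let $x_-<x_+\le\infty$ be the endpoints of the support of $G$. For independent standard Brownian motions $B_1,B_2$, put $Z=B_1(1)$ and $Y=\max_{u\le1}(B_1(u)+cB_2(u))$. With $Y/0=\infty$ and $Y/\infty=0$, define
$$v_*=\inf_{z\in\mathbb R}\mathbb E\Big[(Z-Y/x_--z)_+^2+(z-Z+Y/x_+)_+^2\Big].\tag{4}$$

**Proposition 2.** *Under Assumption 1, every policy has $\liminf v(t)/t\ge v_*$, and the infimum of $\limsup v(t)/t$ over online policies equals $v_*$. Moreover, $v_*=0$ if and only if $x_-=0$.*

**Proof.** If $x_-=0$, let $z\to-\infty$ in (4) to get $v_*=0$. If $x_->0$, the expectation is positive, continuous in $z$ and divergent as $|z|\to\infty$, so $v_*>0$.

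By time reversal and Donsker's theorem, $(\hat A(t),W(t))/\sqrt t$ converges in law to $(Z,Y)$. Its fourth moments are bounded, by Doob's inequality, so the convergence can be realized in $L^2$. When $x_->0$, every policy satisfies $W/x_+\le Q\le1+W/x_-$. Thus $D(t)-t$ lies in the interval
$$[\hat A(t)-W(t)/x_--1,\ \hat A(t)-W(t)/x_+].$$
The distance from a point to an interval is Lipschitz in the endpoints, uniformly in the point. The lower bound follows.

For the upper bound, fix $z$ and $\varepsilon\in(0,1/2)$, and track $r(s)=s+z\sqrt s$. Jobs with marks below $\varepsilon$ are small and are served FCFS. Jobs with marks above $1-\varepsilon$ are large. Let $a<b$ be the mean sizes of these classes, and let $R'$ count the large jobs present. On $E_t$, (F3) and (F4) give
$$Q=W/a-(b/a-1)R'+O(t^{1/3})=W/b+(1-a/b)R+O(t^{1/3}).\tag{5}$$

Suppose $Q(t)>0$. Let $u\le t$ be the last time at which a large job entered service or a busy period began. Then $D(u)\ge r(u)$ or $R(u)\le1$. Hence $Q(u)\le\max\{A(u)-r(u),W(u)/b\}+O(t^{1/3})$.

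By (F2), $t-u=O(\sqrt{t\ell})$. Over $[u,t]$, therefore, $A-r$ and $W$ change by $O(t^{1/3})$, while $R'$ falls by at most one. By (5),
$$Q(t)\le\max\{A(t)-r(t),W(t)/b\}+O(t^{1/3}).$$
Exchanging the roles of the two classes gives
$$Q(t)\ge\min\{A(t)-r(t),W(t)/a\}-O(t^{1/3}).$$
Both bounds are trivial if $Q(t)=0$. So $\limsup\mathbb E(D(t)-r(t))^2/t$ is at most the expectation in (4), with $a,b$ in place of $x_-,x_+$. Let $\varepsilon\downarrow0$ and optimize over $z$. ∎

### 2.3 Critical queue: The number of jobs that can be held back

When $x_-=0$, the least variance is $o(t)$. Its true order depends on how many very small jobs the server can avoid starting. For the rest of Section 2 we also assume the following.

**Assumption 2.** $G(x)\sim\kappa x^\alpha$ as $x\downarrow0$, for some $\kappa,\alpha>0$.

Put
$$\nu=\frac1{2\alpha+4}<\frac14,\qquad p=1-2\nu=\frac{\alpha+1}{\alpha+2},\qquad B=\Big[\kappa\Big(1+\frac1\alpha\Big)^{\alpha}\Big(\frac{g_2}2\Big)^{\alpha/2}\Big]^{2\nu},$$
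$$m=m(t)=\sqrt{2\nu t\log(1+t)},\qquad \eta_t=\frac{m^p}{\sqrt t},\qquad V_t=\frac{2m^2\eta_t}{B\sqrt\pi\,\Gamma(3+p)}.$$
Errors of order $\Delta=t^{(1-\nu)/2}$ will be negligible, since $\Delta^2=o(V_t)$. Also put
$$L=3g_2/4,\qquad\delta(s)=\min\{L,s^{-3\nu/4}\}.$$
We have $G(L)<1$, since otherwise $g_2\le Lg_1=L$.

Fix $t$ and measure the *age* of a job backwards from $t$. Let $X(a)$ be the total size of the jobs of age at most $a$, minus $a$. Let $J_x(a)$ be the total size of those among them whose size is at most $x$. Then $X$ is a centred Lévy process with variance rate $g_2$. For $y\geq0$, let
$$M(y)=\max_{0\le a\le t}(X(a)-ya),$$
and let $\tau(y)$ be the smallest maximizer. Then $M(y)=\int_y^\infty\tau(z)\,dz$ and $W(t)=M(0)$. Write $\tau_t=\tau(0)$.

Let $W_x$ be the workload of a queue fed only by the jobs larger than $x$. Under any policy, the unfinished work of these jobs is at least $W_x$. We have $W_x(t)=\max_{[0,t]}(X-J_x)$, and we denote the smallest maximizer by $\sigma_x$. Adding a nondecreasing function cannot decrease the smallest maximizer. Hence $\sigma_x$ is nonincreasing in $x$, and $\sigma_x\le\tau_t$. Furthermore,
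$$W_x(t-a)\ge(X-J_x)(\sigma_x)-(X-J_x)(a)>0\qquad(0\le a<\sigma_x).\tag{6}$$
Let $N(a)$ count the jobs whose size $x$ is at most $\delta(t)$ and whose age is less than $\min\{a,\sigma_x\}$.

Finally, define
$$\theta(x)=\int_{(0,x]}z\,dG(z),\qquad\psi(y)=\int_0^\infty x^{-2}\min\{y_+,\theta(x)\}\,dx.$$
On $[0,\infty)$ the function $\psi$ is concave, nondecreasing and at most one. At the origin, Assumption 2 gives
$$\theta(x)\sim\frac{\kappa\alpha}{\alpha+1}x^{\alpha+1},\qquad\psi(\theta(x))\sim\kappa x^\alpha,\qquad\psi(y)\sim\kappa_1y^{\alpha/(\alpha+1)},\tag{7}$$
where $\kappa_1=[\kappa(1+1/\alpha)^\alpha]^{1/(\alpha+1)}$. Let $\bar X$ be the concave majorant of $X$ on $[0,t]$. The set $\{\bar X'>y\}$ has length $\tau(y)$, so by Fubini's theorem
$$F_t:=\int_0^t\psi(\bar X'(a))\,da=\int_0^\infty\tau(y)\,d\psi(y)=\int_0^\infty\frac{M(0)-M(\theta(x))}{x^2}\,dx.\tag{8}$$

**Lemma 3.** *Fix $\varepsilon\in(0,1/2)$. For large $t$, on $E_t$:*

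*(a) $Q(t)\le(1+\varepsilon)F_t+O(\ell^2)$, uniformly over all policies;*

*(b) $N(a)\ge(1-\varepsilon)(a/t)F_t-O(\Delta)$, uniformly in $a\in[0,t]$.*

**Proof.** The work of the jobs of size at most $x$ is the integral, over $z\in(0,x)$, of the number with size in $(z,x]$. Lemma 1 therefore gives
$$J_x(a')-J_x(a)\le(1+\varepsilon)\theta(x)(a'-a)+Cx\ell\qquad(0\le a\le a'\le t).\tag{9}$$

(a) The waiting jobs of size at most $x$ have total size at most $W(t)-W_x(t)$. By (9) and the convexity of $M$,
$$W(t)-W_x(t)\le(1+\varepsilon)\big(M(0)-M(\theta(x))\big)+Cx\ell.$$
Only $O(\ell)$ jobs have size at most $t^{-1/\alpha}$. Since $\int_z^\infty zx^{-2}dx=1$ for every size $z$,
$$Q(t)\le O(\ell)+\int_{t^{-1/\alpha}}^\infty\frac{W(t)-W_x(t)}{x^2}\,dx.$$
Use the preceding bound for $x\le t$, and $W(t)\le t$ for $x>t$. Then (8) gives (a).

(b) Let $y=(1+2\varepsilon)\theta(x)$. If $\sigma_x<\tau(y)$, the two maximizing properties give
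$$y(\tau(y)-\sigma_x)\le X(\tau(y))-X(\sigma_x)\le J_x(\tau(y))-J_x(\sigma_x).$$
By (9), in all cases
$$\sigma_x\ge\tau(y)-Cx\ell/\theta(x).\tag{10}$$

Put $x_k=\delta(t)(1+\varepsilon)^{-k}$, $y_k=(1+2\varepsilon)\theta(x_k)$ and $d_k=G(x_k)-G(x_{k+1})$. The count $N(a)$ includes all jobs with size in $(x_{k+1},x_k]$ and age below $\min\{a,\sigma_{x_k}\}$. Note that $xG(x)/\theta(x)$ is bounded near zero, and that $\min\{a,\tau(y)\}\ge(a/t)\tau(y)$. By Lemma 1 and (10), the number of these jobs is at least
$$(1-\varepsilon)(a/t)\,\tau(y_k)\,d_k-O(\ell).$$
There are $O(\ell)$ indices with $x_k\ge t^{-1/\alpha}$, and the others contribute $O(1)$ to $\sum_k\tau(y_k)d_k$. By (7), uniformly in $k\ge1$ as $t\to\infty$,
$$\frac{\psi(y_{k-1})-\psi(y_k)}{d_k}\to(1+2\varepsilon)^{\alpha/(\alpha+1)}(1+\varepsilon)^\alpha.$$
Since $\tau(\cdot)$ is nonincreasing, summing over $k$ gives
$$N(a)\ge(1-C_\alpha\varepsilon)\frac at\int_0^{y_0}\tau\,d\psi-O(\ell^2),$$
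with $C_\alpha$ depending only on $\alpha$.

Lemma 1 also gives $M(y_0)=O(\ell/y_0)$. By concavity of $\psi$,
$$\int_{y_0}^\infty\tau\,d\psi\le\frac{\psi(y_0)}{y_0}M(y_0)=O\big(\ell\,\delta(t)^{-\alpha-2}\big)=O(\ell\,t^{3/8})=O(\Delta).$$
Running the argument with a smaller $\varepsilon$ proves (b). ∎

The variance will be governed by the rare event that $F_t$ is only of order $m$.

**Lemma 4.** *(a) For all $y\ge1$ and $t>0$, $\mathbb P(F_t\le y)\le Cy^pt^{-1/2}$.*

*(b) For fixed $y>0$,*
$$\mathbb P(F_t\le ym)\sim\frac{y^p\eta_t}{B\sqrt\pi\,\Gamma(1+p)},\qquad\mathbb P(F_t\le ym,\ \tau_t>yt^{1-\nu})=o(\eta_t).$$

*(c) For fixed $b_1,b_2>0$, $\ \mathbb E(\hat A(t)+b_1m-b_2F_t)_+^2\sim b_1^{2+p}\,b_2^{-p}\,V_t$.*

**Proof.** Extend $X$ to a Lévy process on $[0,\infty)$, and regard $F_s$ and $\tau_s$ as its functionals on $[0,s]$. Each $\tau(y)$ is nondecreasing in the horizon $s$. By (8), so is $F_s$.

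We use [6, Corollary 12], which holds for every Lévy process. Up to an independent exponential time of rate $\beta$, the concave majorant has the law of a concave function assembled from linear pieces. The lengths and heights of the pieces form a Poisson process of intensity $s^{-1}e^{-\beta s}\,ds\,\mathbb P(X(s)\in dx)$.

Let $y\ge1$, $q>0$ and $w\in[0,1]$, and let $T$ be independent and exponential with rate $qy^{-2p}$. Writing $s=y^{2p}u$, put
$$f(u)=1-\mathbb E\exp\big(-s\,\psi(X(s)/s)/y-wu\mathbf 1_{\{X(s)>0\}}\big).$$
Campbell's formula and Frullani's integral give
$$\mathbb E\,e^{-F_T/y-w\tau_T/y^{2p}}=\sqrt{\frac q{1+q}}\,\exp\Big(-\int_0^\infty\Big[f(u)-\frac{1-e^{-u}}2\Big]e^{-qu}\frac{du}u\Big).\tag{11}$$

We claim that the bracket is $O(\min\{u^{1/2},u^{-1/2}\})$, uniformly in $y$ and $w$. For $u\le1$, the bound $\psi(z)\le C|z|^{\alpha/(\alpha+1)}$ and Jensen's inequality give $f(u)\le Cu^{1/(2p)}+u$. For $u\ge1$, (7) gives a constant $c_0>0$ such that
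$$\mathbb P\big(X(s)>\sqrt{s/u}\big)\big(1-e^{-c_0u^{1/(\alpha+1)}}\big)\le f(u)\le\mathbb P(X(s)>0).$$
Both probabilities are $\frac12+O(u^{-1/2})$ by the Berry–Esseen theorem, since $s\ge u$. This proves the claim.

(a) By the claim, (11) is at most $C\sqrt q$. Take $w=0$ and $q=y^{2p}/t$. By monotonicity, the left side is at least $e^{-1}\mathbb P(T\le t)\mathbb P(F_t\le y)$, and (a) follows.

(b) Let $y\to\infty$ and $q,w\to0$. By (7) and the central limit theorem,
$$f(u)\to\tfrac12\,\mathbb E\big[1-e^{-\xi u^{1/(2p)}}\big],\qquad\xi=\kappa_1(\sqrt{g_2}\,|Z|)^{\alpha/(\alpha+1)},$$
where $Z$ is standard normal. Let $\gamma$ be Euler's constant. By dominated convergence, the integral in (11) tends to
$$\frac12\,\mathbb E\int_0^\infty\big(e^{-u}-e^{-\xi u^{1/(2p)}}\big)\frac{du}u=\Big(p-\frac12\Big)\gamma+p\,\mathbb E\log\xi=\log B.$$
Here we used $\int_x^\infty e^{-u}du/u=-\gamma-\log x+o(1)$ as $x\downarrow0$, and $\mathbb E\log|Z|=-(\gamma+\log2)/2$. Thus (11) is asymptotic to $\sqrt q/B$.

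Let $H_u$ be either $F_{ut}/m$ or $F_{ut}/m+\tau_{ut}/t^{1-\nu}$. Since $m^{2p}=o(t^{1-\nu})$, in both cases we obtain, for fixed $\beta,z>0$,
$$\eta_t^{-1}\int_0^\infty e^{-\beta u}\,\mathbb Ee^{-zH_u}\,du\to B^{-1}\beta^{-1/2}z^{-p}.$$
The continuity theorem for Laplace transforms of measures on $[0,\infty)^2$ now gives, for fixed $y>0$,
$$\eta_t^{-1}\int_{u_1}^{u_2}\mathbb P(H_u\le y)\,du\to\frac{y^p}{B\,\Gamma(1+p)}\int_{u_1}^{u_2}\frac{du}{\sqrt{\pi u}}.$$
As $H_u$ is monotone in $u$, short intervals on either side of $u=1$ give
$$\mathbb P(H_1\le y)\sim \frac{y^p\eta_t}{B\sqrt\pi\,\Gamma(1+p)}.$$
The first choice of $H$ gives the first assertion. Subtracting the results for the two choices gives the second.

(c) If $\hat A(t)$ is omitted, the assertion follows by integrating (b). On $E_t$ we have $|\hat A(t)|\le Cm$. So the positive parts with and without $\hat A(t)$ differ by at most $|\hat A(t)|\mathbf 1_{\{F_t\le Km\}}$, for some fixed $K$.

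Split $\hat A(t)$ into the contribution of ages at most $\varepsilon t$ and the rest. On $E_t$, the square of the first part is at most $C\varepsilon m^2$ for large $t$. The second part is independent of $F_{\varepsilon t}$, and $F_{\varepsilon t}\le F_t$. By (a),
$$\mathbb E\big[\hat A(t)^2;\,F_t\le Km,\,E_t\big]\le C\big(\varepsilon m^2+t\varepsilon^{-1/2}\big)\eta_t,$$
with $C$ independent of $\varepsilon$. Since $t=o(m^2)$ and $\varepsilon$ is arbitrary, the left side is $o(V_t)$. The triangle inequality in $L^2$ completes the proof. ∎

### 2.4 Critical queue: The least variance curve

Let $\mathcal P^*$ be the following online tracking policy. Its target is $r(s)=s-m(s)$. A job arriving at time $s$ is small if its size is at most $\delta(s)$, large if its size exceeds $L$, and medium otherwise. Among the small jobs, *the largest is served first*.

**Proposition 5.** *Let $\lambda=\mu=1$, and let Assumptions 1 and 2 hold. Then*
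$$\inf_{\text{policies}}v(t)\ \sim\ V_t\ \sim\ \frac{2(2\nu)^{3/2-\nu}}{B\sqrt\pi\,\Gamma(4-2\nu)}\;t^{1-\nu}(\log t)^{3/2-\nu}.$$
*The infimum is taken separately for each $t$ and includes policies that know the future. The single online policy $\mathcal P^*$ has $v(t)\sim V_t$.*

**Proof.** *Step 1: The lower bound.* Fix $\varepsilon\in(0,1/2)$ and any policy. Suppose first that $\mathbb ED(t)\ge t-(1-\varepsilon)m$. Since $D\le A$, moderate deviations for the Poisson distribution give
$$v(t)\ge(\varepsilon m/2)^2\,\mathbb P\big(\hat A(t)\le-(1-\varepsilon/2)m\big)=t^{1-\nu(1-\varepsilon/2)^2+o(1)}.$$
This exceeds $V_t$ for large $t$.

Otherwise, Lemma 3(a) shows that on $E_t$,
$$D(t)-\mathbb ED(t)\ge\hat A(t)+(1-2\varepsilon)m-(1+\varepsilon)F_t.$$
Lemma 4(c) then gives $v(t)\ge\big((1-2\varepsilon)^{2+p}(1+\varepsilon)^{-p}-o(1)\big)V_t$. Both estimates are uniform over policies, and we let $\varepsilon\downarrow0$.

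From now on the policy is $\mathcal P^*$, and pathwise statements are made on $E_t$. It suffices to show that $\mathbb E(D(t)-r(t))^2\le(1+o(1))V_t$.

*Step 2: The small jobs carry little work.* Let $s\le t$ with $Q(s)>0$. Let $u\le s$ be the last time at which a large job entered service or a busy period began. Then
$$D(u)\ge r(u)\quad\text{or}\quad R(u)\le1.\tag{12}$$
In the first case $R(u)\le A(u)-r(u)$, so in both cases $R(u)=O(m)$.

Put $h=t^{1-5\nu/4}$. The jobs present at $u$ that arrived by time $h$ have work at most $W(\min\{h,u\})=O(\sqrt{h\ell})=O(\Delta)$. The other small jobs have work $O(m\,\delta(h))$. This is also $O(\Delta)$, because $\frac34(1-\frac{5\nu}4)>\frac12$.

By (F4) and (F2), applied to the small and medium jobs together, $s-u=O(\Delta)$. Hence the small jobs also have work $O(\Delta)$ at time $s$. Let $\bar x>L$ be the mean size of a large job. By (F3) and (F4),
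$$Q(s)=R(s)+W(s)/\bar x+O(\Delta)\qquad(0\le s\le t).\tag{13}$$
This is trivial when $Q(s)=0$.

*Step 3: Falling behind the target.* Take $s=t$ in Step 2. We have $D(t)\ge D(u)$ and $t-u=O(\Delta)$. Together with (12) and (13), this gives
$$r(t)-D(t)\le\big(W(t)/L-\hat A(t)-m\big)_++O(\Delta).\tag{14}$$
The bound also holds when $Q(t)=0$.

Put $\zeta=m/t$. Tilting by $e^{-\zeta A(t)}$ gives a measure $\tilde{\mathbb P}$ under which the arrival rate is $e^{-\zeta}$. For $\beta=5\zeta/(3g_2)$ and large $t$,
$$e^{-\zeta}\int(e^{\beta x}-1)\,dG(x)-\beta=-\beta\zeta/6+O(\zeta^3)<0.$$
So $e^{\beta X}$ is a $\tilde{\mathbb P}$-supermartingale on $[0,t]$, and $\tilde{\mathbb P}(W(t)>x)\le e^{-\beta x}$. Since $\zeta/L=4\beta/5$,
$$\mathbb E\,e^{\zeta(W(t)/L-\hat A(t))}=e^{t(e^{-\zeta}-1+\zeta)}\,\tilde{\mathbb E}\,e^{\zeta W(t)/L}\le5e^{t\zeta^2/2}.$$
Using $x_+^2\le\zeta^{-2}e^{\zeta x}$ in (14), we obtain
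$$\mathbb E(r(t)-D(t))_+^2\le C\zeta^{-2}e^{-m^2/(2t)}+O(\Delta^2)=O(\Delta^2).\tag{15}$$

*Step 4: Running ahead of the target.* Suppose a small job of size $x$ enters service at time $s\le t$. Call this start *avoidable* if $t-s<\sigma_x$. By (6), a job of size greater than $x$ is then waiting. That job is not small, because the largest small job goes first. It is not medium, because medium jobs have priority. It is therefore large, and so $D(s)<r(s)$ at every avoidable start.

If there is no avoidable start, all jobs counted by $N(t)$ are still waiting at time $t$. Lemma 3(b) then gives
$$D(t)-r(t)\le\hat A(t)+m-(1-\varepsilon)F_t+O(\Delta).\tag{16}$$

Otherwise, let $s=t-a$ be the last avoidable start, so that $a<\tau_t$. The small jobs left waiting at $s$ are no larger than the one started. Since $\sigma_x$ is nonincreasing, starting any of them in $(s,t]$ would be avoidable. The same is true of the jobs counted by $N(a)$, which arrive after $s$. Therefore
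$$R(t)\ge R(s)-1+N(a).$$
Now use $D(s)<r(s)$, (13), (F1) and $m(t)-m(s)\le\sqrt{m(t)^2-m(s)^2}=O(\sqrt{a\ell})$. These give
$$\begin{aligned}D(t)-r(t)&\le[\hat A(t)-\hat A(s)]+[m(t)-m(s)]-[Q(t)-Q(s)]\\&\le C\sqrt{a\ell}-\frac{aF_t}{2t}+O(\Delta).\end{aligned}$$
Maximizing over $a\le\tau_t$, we find
$$D(t)-r(t)\le C\,\Xi+O(\Delta),\qquad\Xi=\min\{\sqrt{\tau_t\ell},\ m^2/F_t\}.\tag{17}$$

We claim that $\mathbb E\,\Xi^2=o(V_t)$. Fix $K\ge1$ and consider three events.

* On $\{F_t\le Km,\ \tau_t\le Kt^{1-\nu}\}$ we have $\Xi^2=o(m^2)$, and the probability is $O(\eta_t)$.
* On $\{F_t\le Km,\ \tau_t>Kt^{1-\nu}\}$ we have $\Xi^2=O(m^2)$, and the probability is $o(\eta_t)$ by Lemma 4(b).
* On $\{F_t>Km\}$, Lemma 4(a) bounds the contribution by
$$m^4\int_{Km}^\infty2y^{-3}\,\mathbb P(F_t\le y)\,dy\le CK^{p-2}m^2\eta_t,$$
with $C$ independent of $K$.

Letting $K\to\infty$ proves the claim. By (16), (17) and Lemma 4(c),
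$$\mathbb E(D(t)-r(t))_+^2\le\big((1-\varepsilon)^{-p}+o(1)\big)V_t.$$
Add (15) and let $\varepsilon\downarrow0$. ∎

We make three remarks.

* For M/M/1 we have $\kappa=\alpha=1$ and $g_2=2$. Then $\nu=1/6$ and $B=2^{1/3}$, which gives (3). Gamma distributions produce every power of $t$ strictly between $3/4$ and $1$.
* The power $5/6$ has a simple informal explanation. An M/M/1 busy period of age $a$ has work of order $\sqrt a$, which can be held in about $a^{3/4}$ tiny jobs. Absorbing the arrival fluctuations takes about $\sqrt t$ jobs. This fails when $a\lesssim t^{2/3}$, an event of probability about $t^{-1/6}$.
* Under $\mathcal P^*$ we have $\mathbb EQ(t)\sim m(t)$, which exceeds the FCFS order $\sqrt t$ by a factor $\sqrt{\log t}$. By Step 1, every policy with $v(t)=O(V_t)$ has $\mathbb EQ(t)\ge(1-o(1))m(t)$.

## 3 The M/G/1 Queue Away from Critical Load

### 3.1 Stable queue: The range of the second order term

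Let $\rho<1$ and $g_3<\infty$. Assumptions 1 and 2 are not needed here. We write SJF and LJF for non-preemptive shortest and longest job first. Put $\varphi(y)=y/(1-y)$ and $\rho_x=\lambda\int_{(0,x]}z\,dG(z)$, and define
$$d=\frac{\lambda g_2}2\int_0^\infty\frac{\varphi(\rho)-\varphi(\rho_x)-\varphi(\rho-\rho_x)}{x^2}\,dx.$$
Since $\varphi$ is strictly superadditive, $d>0$ unless $G$ is degenerate.

Let $0=T_0<T_1<\cdots$ be the times at which the system empties. Let $H_n$ and $N_n$ be the length and number of jobs of the cycle $[T_n,T_{n+1})$. These pairs do not depend on the policy. They are i.i.d., and they have finite third moments because $g_3<\infty$. For a process $f$, write
$$\langle f\rangle=\mathbb E\Big[\int_{T_n}^{T_{n+1}}f(s)\,ds\ \Big|\ \text{history up to }T_n\Big]\Big/\,\mathbb EH_0.$$
The next lemma is a classical conservation law (compare [3]). We include a proof that covers history-dependent policies.

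**Lemma 6.** *Let $q_-$ and $q_+$ be the stationary mean queue lengths under SJF and LJF. Then $q_+-q_-=d$, and every online policy has $q_-\le\langle Q\rangle\le q_+$ in every cycle.*

**Proof.** For a set $S$ of sizes, let $V$ be the unfinished work and $U_S$ the waiting work of the jobs with sizes in $S$. Put $\rho_S=\lambda\int_Sx\,dG$, $w_S=\frac\lambda2\int_Sx^2dG$ and $w=\lambda g_2/2$.

The process $V^2$ begins and ends the cycle at zero. Balancing its expected jumps against its decrease gives
$$\langle V\mathbf 1_{\{\text{serving }S\}}\rangle=\rho_S\langle V\rangle+w_S.$$
While another job is in service, $V$ includes all work from $S$ that has arrived since that service began. Hence
$$\langle V\mathbf 1_{\{\text{not serving }S\}}\rangle\ge\rho_S(w-w_S),$$
with equality if $S$ has priority. Since $\langle U_S\rangle=\langle V\rangle-w_S$, adding gives $\langle U_S\rangle\ge w\varphi(\rho_S)$. Equality holds if $S$ has priority, and in particular for $S=(0,\infty)$. Therefore
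$$w\varphi(\rho_x)\le\langle U_{(0,x]}\rangle\le w\varphi(\rho)-w\varphi(\rho-\rho_x).$$
For all $x$, SJF attains the left side and LJF the right side. Finally, $\langle Q\rangle=\rho+\int_0^\infty x^{-2}\langle U_{(0,x]}\rangle\,dx$. ∎

**Proposition 7.** *Let $\rho<1$ and $g_3<\infty$. Every policy has $v(t)=\lambda t+O(\sqrt t)$. There is an online policy with*
$$v(t)=\lambda t+b\sqrt t+o(\sqrt t)$$
*if and only if $|b|\le d\sqrt{2\lambda/\pi}$.*

**Proof.** The queue length is at most the number of jobs in the current cycle. The renewal measure is bounded on unit intervals, so $\mathbb EQ(t)^2\le C\,\mathbb E[N_0^2(1+H_0)]<\infty$. Thus
$$v(t)=\lambda t-2\,\mathbb E[\hat A(t)Q(t)]+O(1),\tag{18}$$
and Cauchy–Schwarz gives the first assertion.

*Sufficiency.* Let $\mathcal P_z$ use LJF throughout cycle $n$ if $\hat A(T_n)>z\sqrt{\lambda T_n}$, and SJF otherwise. At each time, its queue length is that of pure LJF or of pure SJF on the same input.

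These two queue lengths are jointly regenerative and converge in law. With probability tending to one, they agree at time $t$ with those of a system started empty at $t-\sqrt t$. They are therefore asymptotically independent of $\hat A(t)/\sqrt t$.

The age of the current cycle is tight, and so is the change of $\hat A$ during it. The products $\hat A(t)Q(t)/\sqrt t$ are bounded in $L^{4/3}$, by Hölder's inequality. With $Z$ standard normal, it follows that
$$\frac{\mathbb E[\hat A(t)Q(t)]}{\sqrt{\lambda t}}\to\mathbb E\big[Z(q_-+d\,\mathbf 1_{\{Z>z\}})\big]=\frac{d\,e^{-z^2/2}}{\sqrt{2\pi}}.$$
By (18), $\mathcal P_z$ has $b=-d\sqrt{2\lambda/\pi}\,e^{-z^2/2}$. Exchanging SJF and LJF reverses the sign, and pure SJF gives $b=0$.

*Necessity.* Let $I_n\le N_nH_n$ be the integral of $Q$ over cycle $n$. We claim that
$$\int_0^t\mathbb E[\hat A(s)Q(s)]\,ds=\mathbb E\sum_{T_n\le t}\hat A(T_n)I_n+O(t).\tag{19}$$
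Replacing $\hat A(s)$ by $\hat A(T_n)$ costs at most $(N_n+\lambda H_n)N_nH_n$ in cycle $n$. By Wald's identity, the expected total is $O(t)$.

Completing the last cycle costs at most $\mathbb E\sum_{T_n\le t}|\hat A(T_n)|\,k(t-T_n)$, where
$$k(s)=\mathbb E[N_0H_0;H_0>s]\le C/(1+s).$$
The number of points $T_n$ in an interval exceeds the number of arrivals there by at most one. So $\sum_{T_n\le t}k(t-T_n)$ has $L^2$ norm $O(\log t)$. By Doob's inequality and Cauchy–Schwarz, the cost is $O(\sqrt t\log t)$. This proves (19).

By Lemma 6, $\mathcal P_0$ maximizes the expected sum in (19) among online policies, and its reversal minimizes it. Integrating (18) shows that $b$ lies between the coefficients of these two policies. ∎

In particular, (2) fails under $\mathcal P_0$ for every stable queue with $g_3<\infty$ and non-degenerate $G$, including M/M/1.

### 3.2 Overloaded queue: A vanishing variance rate

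**Proposition 8.** *Let $\rho>1$, and let Assumption 1 hold. Then some online policy has $v(t)=O(\log^2t)$.*

**Proof.** Scale time so that $\mu=1$, and track $r(s)=s$. Jobs of size at most one are small, the others are large, and both classes are served FCFS. Let $q=G(1)$, and let $a<1<b$ be the class means, so that $qa+(1-q)b=1$.

Work on $E_t$, and let $\approx$ denote equality up to $O(\sqrt{s\ell}+\ell)$ at time $s\le t$. By Lemma 1, the server does not idle during $[C\ell,t]$. The departure counts $D_1,D_2$ of the two classes thus satisfy $aD_1(s)+bD_2(s)\approx s$.

If no small job waits at time $s$, then $D_1(s)\approx\lambda qs$, and so
$$D(s)-s\approx(\lambda-1)q(1-a/b)s.$$
If no large job waits, then likewise $D(s)-s\approx-(\lambda-1)(1-q)(b/a-1)s$.

For a large enough $C$, the class that the policy prefers is therefore always available during $[C\ell,t]$. A service begun with $s-D(s)>0$ then changes this difference by an amount in $(-1,0]$. A service begun with $s-D(s)\le0$ increases it by $O(\ell)$. The difference is $O(\ell)$ at time $C\ell$, so $|D(t)-t|=O(\ell)$. ∎

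## 4 Conclusion

At critical load and with light tails, the benefit of non-preemptive scheduling depends on the smallest jobs. If sizes are bounded away from zero, the variance stays linear, with least rate (4). If $G(x)\sim\kappa x^\alpha$ at the origin, the least variance is sublinear, and Proposition 5 gives its exact asymptote. In a stable queue with a finite third moment, scheduling cannot change the variance rate. It can, however, replace the y-intercept by a term of order $\sqrt t$.

We have not determined the weakest tail condition under which Proposition 5 holds. For stable queues, we have also left open the best coefficient of $\sqrt t$ when the policy may be tuned to a single horizon $t$.
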